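# How Distributional Is the Distributional Instrumental Variable Estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributional Instrumental Variable (DIV) method fits a generative structural model to the law of treatment and outcome given the instrument by minimising the energy loss. We ask which features of that law determine the estimated causal effect. We answer this for a linear outcome equation with $d$ treatments, a $K$-valued instrument, otherwise unrestricted generators, and data with full support and regular light tails, such as Gaussian mixtures. Under the classical rank condition, DIV asymptotically uses only the group means. Its limit is that of two-stage least squares plus independent noise, and for $K=d+1$ the two estimators differ by $o_P(n^{-1/2})$. In under-identified designs satisfying a maximal rank condition, DIV uses only the first $\lceil d/(K-1)\rceil$ residual moments when $K\ge3$. With a binary instrument it matches $\lceil d/2\rceil$ moments and minimises an explicit distance in the remaining directions. The cause is that minimising over the generators raises the exponent of the energy distance from $1$ to $d+1$. The resulting loss of efficiency can be arbitrarily large. For a single treatment, any exponent below one avoids the reduction to moments.

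## 1 Introduction

Two-stage least squares (2SLS) learns a causal effect from the way an instrument moves conditional means. An instrument can also move variances, tails and dependence, and these changes carry further information. The DIV method of Holovchak et al. (2025) was designed to use them. It trains a generative structural model to reproduce the law of the treatment $X$ and outcome $Y$ given the instrument $Z$. Its authors prove identification in designs where 2SLS fails, including a linear outcome equation with two treatments and one binary instrument.

A criterion may compare whole distributions while its minimiser depends on only a small part of them. In DIV, the treatment and noise generators absorb most of the discrepancy between model and sample. The causal effect is fitted to whatever is left. This paper determines what is left.

We take $X\in\mathbb R^d$, $Z\in\{1,\dots,K\}$ and an outcome that is linear in $X$, and we leave every other component of the DIV model unrestricted. We derive the limit law of the fitted slope. The estimator is $\sqrt n$-consistent without any regularisation, and it treats the residual moments in a strict order of priority. It first equalises the residual means across instrument values. Any remaining freedom goes to the second moments, then to the third, and so on up to order $\lceil d/2\rceil$. Only then does the rest of the distribution count. Outside degenerate designs, no freedom remains at that point unless the instrument is binary. In particular, when 2SLS is available, DIV does not improve on it asymptotically.

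Section 2 discusses earlier work and fixes notation. Section 3 defines the estimator and explains the mechanism. Section 4 states the limit theorems, Section 5 gives examples, and Section 6 describes what remains open. The proofs are in the appendices.

## 2 Related work and preliminaries

### 2.1 Related work

Holovchak et al. (2025, Theorem 4) treat consistency of DIV in a four-parameter linear model with bounded variables. They give no rate or limit law, and name uncertainty quantification for flexible implementations as future work. Holovchak et al. (2026) develop a two-step variant for prediction.

For engression (Shen and Meinshausen, 2025), on which DIV is built, Chai et al. (2026), Huang et al. (2026) and Chen et al. (2026) bound the error of the fitted conditional distribution. Briol et al. (2019) prove central limit theorems for minimum kernel distance estimators with finite-dimensional generators. These results do not give the limit law of a structural parameter fitted jointly with an unrestricted generator.

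The closest criterion we know is that of Kremer et al. (2023), who project the empirical law onto a moment restriction in maximum mean discrepancy. Their asymptotic theory concerns an entropy-regularised version, whose reference measure is within $O_P(1/n)$ of the empirical law, and that version is efficient for the given moment restriction. DIV corresponds to an unregularised projection onto an independence restriction, and it behaves quite differently.

Estimators that directly minimise the dependence between residual and instrument go back to Manski (1983); see also Brown and Wegkamp (2002), Poirier (2017), Tsyawo and Soale (2021) and Saengkyongam et al. (2022). There the analyst chooses how departures from independence are weighted. We show that DIV makes such a choice implicitly, with infinite weight on low moments.

Two other reductions of kernel distances to moments are known. The energy distance with exponent two compares only means (Székely and Rizzo, 2013), and kernel tests detect moments in increasing order when the dimension diverges (Yan and Zhang, 2023). Here the dimension is fixed and the score is strictly proper. Our tail assumption is the gauge function condition of multivariate extreme value theory (Nolde and Wadsworth, 2022).

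### 2.2 The energy loss

Fix $0<\gamma<2$. For a law $Q$ on $\mathbb R^N$ with a finite moment of order $\gamma$, and independent $V,V'\sim Q$, put
$$\mathrm{ES}_\gamma(Q,v)=\mathbb E|V-v|^\gamma-\tfrac12\mathbb E|V-V'|^\gamma .$$
DIV uses $\gamma=1$. Write $\widehat\mu(\omega)=\int e^{i\omega^\top v}d\mu(v)$. For two such laws $P$ and $Q$,
$$\int\{\mathrm{ES}_\gamma(Q,v)-\mathrm{ES}_\gamma(P,v)\}\,dP(v)=c_{N,\gamma}\int\frac{|\widehat Q(\omega)-\widehat P(\omega)|^2}{|\omega|^{N+\gamma}}\,d\omega ,\tag{1}$$
where $c_{N,\gamma}>0$ is a constant (Székely and Rizzo, 2013).

### 2.3 Notation

We set
$$N=d+1,\qquad \kappa=d+\gamma,\qquad s=(\kappa+1)/2>1,\qquad \ell=\lfloor\kappa/2\rfloor .$$
For $\gamma=1$ this gives $\ell=\lceil d/2\rceil$. Points of $\mathbb R^d\times\mathbb R$ are written $v=(x,u)$ and frequencies $\omega=(\xi,t)$. We put $\langle t\rangle=(1+|t|^2)^{1/2}$, and $|\Sigma|$ denotes the Lebesgue measure of a set $\Sigma$. Hats always denote Fourier transforms. Positive constants $c,C$ may change from line to line.

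## 3 Setting and motivating theory

### 3.1 Model and estimator

We observe $n$ independent copies of $(X,Y,Z)$ from the structural causal model
$$X:=g_0(Z,\eta_X),\qquad Y:=X^\top\beta_0+U,$$
where $Z$ is independent of $(\eta_X,U)$ and $\pi_z=\Pr(Z=z)>0$ for $z=1,\dots,K$, with $K\ge2$. The interventional distribution at $x$ is the law of $x^\top\beta_0+U$. Thus $\beta_0$ determines every average and quantile treatment effect.

The DIV generative model with a linear outcome equation is
$$\tilde X=g\big(z,h_X(\varepsilon_X,\varepsilon_H)\big),\qquad \tilde Y=\tilde X^\top\beta+h_Y(\varepsilon_Y,\varepsilon_H),$$
with independent standard Gaussian $\varepsilon_X\in\mathbb R^d$ and $\varepsilon_Y,\varepsilon_H\in\mathbb R$. The slope ranges over a compact set $B$ with $\beta_0$ in its interior. The maps $g,h_X,h_Y$ are arbitrary Borel maps for which $(\tilde X,\tilde Y)$ has a finite moment of order $\gamma$. The empirical loss is
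$$\frac1n\sum_{i=1}^n\mathrm{ES}_\gamma\big(\text{law of }(\tilde X,\tilde Y)\text{ at }z=Z_i,\ (X_i,Y_i)\big).\tag{2}$$
The *DIV estimator* $\beta_n$ is the slope of any measurably chosen fit whose loss is within $n^{-2}$ of the infimum.

A discrete instrument is the natural setting for unrestricted generators. If all the $Z_i$ were distinct, the infimum over $g$ would not depend on their values.

### 3.2 Minimising over the generators

Let $P_{z,\beta}$ be the law of $(X,Y-X^\top\beta)$ given $Z=z$, and put $P_z=P_{z,\beta_0}$. Let $\mathbb P_{z,\beta}$ be its empirical version, based on the $n_z$ observations with $Z_i=z$. For a signed measure $\Delta$ of total mass zero, define
$$\|\Delta\|_\beta^2=\int|\widehat\Delta(\xi,t)|^2\,|(\xi-t\beta,t)|^{-2s}\,d\xi\,dt .$$
Let $\mathcal Q$ be the set of tuples $(Q_1,\dots,Q_K)$ of laws on $\mathbb R^N$ with finite moments of order $\gamma$ and a common $u$-marginal.

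**Proposition 1.** *Up to a positive constant factor and an additive term depending only on the data, the infimum of (2) over $g,h_X,h_Y$ equals*
$$D_n(\beta)=\inf_{Q\in\mathcal Q}\sum_z\frac{n_z}{n}\,\|Q_z-\mathbb P_{z,\beta}\|_\beta^2 .$$
*The infimum is the same over ReLU networks of arbitrary size.*

*Proof.* See Appendix A.

The following heuristic explains our results; Appendices B and C make it precise. Suppose the empirical residual laws of two groups differ by $n^{-1/2}\mu$. The generator can repair this by subtracting $n^{-1/2}\varphi(x)\,dx\,\mu(du)$ from one group, where $\varphi$ is a probability density of large width $\lambda$. The cost is of order
$$\frac1{n\lambda^{d}}\int\frac{|\widehat\mu(t)|^2}{(\lambda^{-2}+t^2)^{s}}\,dt .$$
Wider repairs are cheaper. The only obstacle is that the repaired measure must stay nonnegative, which lets $\lambda$ grow until the data density falls to about $n^{-1/2}$. With full support, therefore, $\lambda\to\infty$.

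The weight in the integral then tends to $|t|^{-1-\kappa}$. By (1), this is formally the weight of a one-dimensional energy distance with exponent $\kappa=d+\gamma$. Since $t^{2k}|t|^{-1-\kappa}$ is not integrable at zero for $k\le\ell$, a discrepancy in any of the first $\ell$ moments eventually outweighs everything else.

## 4 Consistency and limit laws

Table 1 summarises the results for the usual exponent.

| Design | What determines $\beta_n$ to first order | Result |
|---|---|---|
| $K=d+1$ | 2SLS | Corollary 1 |
| $K>d+1$ | Group means: 2SLS plus independent noise | Corollary 1 |
| $3\le K\le d$ | The first $\lceil d/(K-1)\rceil$ residual moments | Theorem 2 |
| $K=2\le d$ | The first $\lceil d/2\rceil$ residual moments, then a distance between residual laws | Theorem 3 |

*Table 1. Results for $\gamma=1$ under (A1)–(A3), when the maps $J_{\le k}$, $k\le\ell$, defined below have maximal rank.*

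### 4.1 Assumptions and consistency

We use three assumptions.

* **(A1)** The only $\beta\in B$ for which $Y-X^\top\beta$ is independent of $Z$ is $\beta_0$.
* **(A2)** Each $P_z$ has a continuous positive density $p_z$, and $-\log p_z(v)/\Lambda_z(v)^\alpha\to1$ as $|v|\to\infty$. Here $\alpha>0$, and $\Lambda_z$ is continuous, positive off the origin and positively homogeneous of degree one.
* **(A3)** There is no $h\ne0$ for which $\mathbb E[X^\top h\mid U,Z]$ is a function of $U$ alone.

Under (A2), put
$$R=(\tfrac12\log n)^{1/\alpha},\quad \Omega_z=\{\Lambda_z\le1\},\quad \Sigma_z=\{x:\Lambda_z(x,0)<1\},\quad w_z=\pi_z/|\Sigma_z| .$$
The set $R\Omega_z$ is approximately where $p_z\ge n^{-1/2}$.

**Theorem 1.** *Assume (A1) and $\mathbb E|(X,Y)|^\gamma<\infty$. Then $\beta_n\to\beta_0$ in probability, and for every $x$ the fitted interventional distribution converges weakly in probability to the true one. Under (A1)–(A3), moreover, $\beta_n-\beta_0=O_P(R^Nn^{-1/2})$.*

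*Proof.* See Appendix A.

**Remarks.**

1. The identification theory of Holovchak et al. (2025) assumes a monotone first stage, but their objective does not impose one. Assumption (A1) is exactly identification within the class that is fitted, and (A3) is its first-order version.
2. Assumption (A2) holds for nondegenerate Gaussian laws and their finite mixtures. For Gaussian $P_z$, the volume $|\Sigma_z|$ is proportional to $\det\operatorname{Cov}(X\mid U,Z=z)^{1/2}$.

### 4.2 Designs in which only moments are used

Give $\mathbb C^K$ the norm $|a|_w^2=\sum_zw_z|a_z|^2$. Let $\Pi$ subtract the $w$-weighted mean from every coordinate, and let $\mathcal V=\Pi\mathbb R^K$ be the space of contrasts. For $k\ge1$, define
$$M_{n,k}=\sqrt n\,\Pi\Big(\frac1{n_z}\sum_{i:Z_i=z}U_i^k\Big)_z,\qquad J_kh=k\,\Pi\big(\mathbb E[U^{k-1}X^\top h\mid Z=z]\big)_z .$$
Up to $o_P(1)$, the vector $M_{n,k}-J_kh$ is $\sqrt n$ times the contrast of the $k$th sample moments of the residuals at $\beta_0+h/\sqrt n$. Write $J_{\le k}=(J_1,\dots,J_k):\mathbb R^d\to\mathcal V^k$, and regard $J_{\le0}$ as onto. The classical rank condition says that $J_1$ is injective. Injectivity of any $J_{\le k}$ implies (A3).

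**Theorem 2.** *Assume (A1) and (A2). Suppose that, for some $1\le m\le\ell$, the map $J_{\le m-1}$ is onto and $J_{\le m}$ is injective. Then*
$$\sqrt n(\beta_n-\beta_0)=\operatorname*{argmin}_h\big\{\Phi(M_{n,m}-J_mh):\ J_kh=M_{n,k}\text{ for all }k<m\big\}+o_P(1).$$
*Here $\Phi$ is a strictly convex function on $\mathcal V$ with $c|b|_w^2\le\Phi(b)\le C|b|_w^2$. It depends only on $m,\gamma,\beta_0$ and $(\pi_z,\Omega_z)_z$. If $2m=\kappa$, it is a multiple of $|\cdot|_w^2$.*

*In particular, $\sqrt n(\beta_n-\beta_0)$ converges in law. The limit is centred normal if $m(K-1)=d$ or $2m=\kappa$.*

*Proof.* See Appendix D, where $\Phi$ is defined in (12).

If $m(K-1)=d$, the minimiser simply solves the first $m$ sets of moment equations. If $\gamma=1$, $K\ge3$ and the ranks are maximal, the theorem always applies, because $m=\lceil d/(K-1)\rceil\le\lceil d/2\rceil=\ell$.

Let $\beta_n^{\rm 2SLS}$ be the 2SLS slope computed with an intercept and the indicators of $Z$ as instruments.

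**Corollary 1.** *Assume (A2) and the classical rank condition, and let $d+\gamma\ge2$, as is the case for $\gamma=1$. Then*
$$\sqrt n\big(\beta_n^{\rm 2SLS}-\beta_0,\ \beta_n-\beta_n^{\rm 2SLS}\big)\ \Rightarrow\ (\mathsf G,\mathsf N),$$
*where $\mathsf G$ is centred normal and $\mathsf N$ is independent of $\mathsf G$. If $K=d+1$, then $\mathsf N=0$. The same holds for every $K$ if $d=\gamma=1$ and the $|\Sigma_z|$ are equal.*

*Proof.* See Appendix D.

By Anderson's inequality, the limit law of DIV then gives no centred ellipsoid more probability than the limit law of 2SLS does. With one treatment and a binary instrument that shifts its mean, DIV is asymptotically the Wald estimator.

### 4.3 Designs in which the distribution is used

Define
$$\Xi_n(t)=\sqrt n\,\Pi\Big(\frac1{n_z}\sum_{i:Z_i=z}e^{itU_i}\Big)_z,\qquad \Gamma(t)h=it\,\Pi\big(\mathbb E[e^{itU}X^\top h\mid Z=z]\big)_z .$$
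Thus $\Xi_n-\Gamma h$ is the linearised contrast of the residual characteristic functions. Assumption (A3) says that $h\mapsto\Gamma(\cdot)h$ is injective.

**Theorem 3.** *Assume (A1)–(A3), and suppose that $J_{\le\ell}$ is onto. Then*
$$\sqrt n(\beta_n-\beta_0)=\operatorname*{argmin}_h\int\frac{|\Xi_n(t)-\Gamma(t)h|_w^2}{|t|^{1+d+\gamma}}\,dt+o_P(1).$$
*The integral is finite exactly when $J_kh=M_{n,k}$ for all $k\le\ell$. The limit law is centred normal.*

*Proof.* See Appendix D.

For $\gamma=1$ this covers binary instruments. It also covers $d=1$ with $\gamma<1$ and any $K$. In that case $\ell=0$, so no moment takes priority.

## 5 Examples

**Example 1 (Weak mean relevance).** This is a Gaussian analogue of the first stage in Holovchak et al. (2025, Section 6.4). Let $Z$ be uniform on $\{1,2,3\}$ and let
$$X=Z(a+V),$$
where $(V,U)$ is bivariate normal with standard marginals and correlation $1/2$, independently of $Z$. The residual at $\beta_0+b$ has conditional variance $1-bz+b^2z^2$, so (A1) holds for every $a$. Assumption (A2) holds with $w_z\propto1/z$.

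Take $\gamma=1$ and $a\neq0$, and let $\bar U_z$ be the group means of $U$. Theorem 2 gives
$$\beta_n-\beta_0=\frac{-7\bar U_1+2\bar U_2+5\bar U_3}{12a}+o_P(n^{-1/2}).$$
The asymptotic variance is $13/(8a^2)$, against $12/(8a^2)$ for 2SLS. Both diverge as $a\to0$, although the instrument triples the standard deviation of $X$.

Now take $\gamma<1$. Here $\Gamma(t)=it(a+it/2)e^{-t^2/2}\,\Pi(1,2,3)$, so Theorem 3 applies. Let $\Xi$ be the Gaussian limit of $\Xi_n$. By Cauchy–Schwarz, the asymptotic variance is at most
$$\mathbb E\!\int|\Xi(t)|_w^2\,|t|^{-2-\gamma}dt\ \Big/\int|\Gamma(t)|_w^2\,|t|^{-2-\gamma}dt .$$
The numerator is finite and does not depend on $a$. The denominator is smallest at $a=0$, where it is positive. The variance is therefore bounded uniformly in $a$, and the efficiency of standard DIV relative to DIV with $\gamma=1/2$ tends to zero as $a\to0$.

**Example 2 (Under-identified designs).** Let $X=\mu_Z(U)+\sigma_ZV$, with $U\sim N(0,1)$, $V\sim N(0,I_d)$ and $Z$ independent. Take the functions $\mu_z$ bounded and continuous, and the numbers $\sigma_z>0$ not all equal. Then (A2) holds.

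Given $Z=z$, the residual at $\beta_0+b$ is a bounded perturbation of a normal variable with variance $1+\sigma_z^2|b|^2$. Comparing tails gives (A1). The functionals $\mu\mapsto\mathbb E[U^{k-1}\mu(U)]$ are linearly independent, so $J_1,\dots,J_d$ can be given arbitrary values. Almost all values give maximal ranks and (A3). Every row of Table 1 thus occurs for all admissible $d$ and $K$.

## 6 Conclusion and future work

With unrestricted generators, the energy loss leads to a method of moments whose order is fixed by the numbers of treatments and instrument values. Strict propriety, together with identification, gives consistency. It does not ensure that the information in the rest of the distribution reaches the estimated effect. For one treatment, lowering the exponent of the loss restores the use of that information. For two or more treatments, Corollary 1 holds for every exponent.

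The theorems concern global minimisers, and the limits are approached slowly. For $d=\gamma=1$, the relative weight on the mean grows only like $\log\log n$. Our results therefore do not contradict the finite-sample gains that Holovchak et al. (2025) report for networks of fixed size. They show that such gains over 2SLS do not survive exact minimisation in large samples, in the designs of Corollary 1.

Bounded treatments, polynomial tails and nonlinear outcome equations need a separate limit theory. For degenerate rank patterns, such as $J_1=0$ with $\gamma=1$, we have only the rate in Theorem 1. We also do not know whether $\Phi$ is quadratic when $2m<\kappa$.

## Appendix A. Proofs of Proposition 1 and Theorem 1

Write $q(\xi,t)=|(\xi-t\beta_0,t)|$ and $\|\cdot\|=\|\cdot\|_{\beta_0}$. Then $q(\omega)\asymp|\omega|$ and $q(\xi,t)\ge|t|$. We use three elementary bounds for measures of mass zero:
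$$\|\Delta\|_\beta\le(1+|\beta-\beta'|)^s\|\Delta\|_{\beta'},\qquad \|\Delta\|\le C\!\int|v|^{\gamma/2}d|\Delta|,\qquad \Big|\int\phi\,d\Delta\Big|\le\|\phi\|_*\|\Delta\|.\tag{3}$$
Here $\phi$ is continuous with compact support and $\|\phi\|_*=(2\pi)^{-N}\|q^s\widehat\phi\|_2$. The first bound compares the two weights. The second follows from $\Delta=\int(\delta_v-\delta_0)\,d\Delta(v)$ and scaling. The third follows from Fourier inversion and Cauchy–Schwarz.

Fix $\zeta\in C_c^\infty(\mathbb R^N)$ with values in $[0,1]$ and equal to one on the unit ball. Put $\zeta_\lambda=\zeta(\cdot/\lambda)$. Scaling gives $\|\zeta_\lambda\|_*=C\lambda^{-\gamma/2}$, and $\|e^{itu}\zeta_\lambda\|_*\le C_T\lambda^{N/2}$ for $|t|\le T$ and $\lambda\ge1$.

**Proof of Proposition 1.** Let $Q_z$ be the law of $(\tilde X,\tilde Y-\tilde X^\top\beta)$ at $z$. Then $Q\in\mathcal Q$. Identity (1) and a linear change of frequency variables express (2) as the sum in $D_n$, up to the stated factor and additive term.

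Conversely, let $Q\in\mathcal Q$. Choose $h_Y$ to be a function of $\varepsilon_H$ whose law is the common marginal. Disintegrating $Q_z$ over that marginal gives Borel maps $g_z$ with $(g_z(\varepsilon_X,\varepsilon_H),h_Y(\varepsilon_H))\sim Q_z$. Take a Borel isomorphism $h_X:\mathbb R^{d+1}\to\mathbb R^d$ and set $g(z,\cdot)=g_z\circ h_X^{-1}$.

Finally, clipping $g$ and $h_Y$ at a high level changes (2) arbitrarily little, by dominated convergence. By Lusin's theorem and universal approximation, a Borel map is a limit in probability of ReLU networks under any input law, and clipping preserves bounds. Approximate first $g$, then $h_X$ and $h_Y$, and use bounded convergence. ∎

**Proof of Theorem 1.** Given the $Z_i$, the expectation of $\|\mathbb P_{z,\beta_0}-P_z\|^2$ is at most $Cn_z^{-1}\int|v|^\gamma dP_z$. Since $(P_z)_z\in\mathcal Q$, we get $D_n(\beta_0)=O_P(1/n)$. Also, $\|\mathbb P_{z,\beta}-P_{z,\beta}\|_\beta$ does not depend on $\beta$. The fitted tuple $Q$ therefore satisfies $\|Q_z-P_{z,\beta_n}\|=O_P(n^{-1/2})$.

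Split $e^{itu}$ using $\zeta_\lambda$, and note that
$$\int(1-\zeta_\lambda)\,dQ_z=\int(1-\zeta_\lambda)\,dP_{z,\beta_n}-\int\zeta_\lambda\,d(Q_z-P_{z,\beta_n}).$$
By (3), for every fixed $T$,
$$\sup_{|t|\le T}|\widehat Q_z(0,t)-\widehat P_{z,\beta_n}(0,t)|\le\lambda^{N/2}O_P(n^{-1/2})+2\sup_{\beta\in B}P_{z,\beta}(|v|>\lambda).\tag{4}$$
Put $\Psi(t,\beta)=\big(\widehat P_{z,\beta}(0,t)-\widehat P_{1,\beta}(0,t)\big)_z$. Since $\widehat Q_z(0,t)$ does not depend on $z$, the choice $\lambda=n^{1/(2N)}$ gives $\sup_{|t|\le T}|\Psi(t,\beta_n)|=o_P(1)$. The function $\beta\mapsto\int|\Psi(t,\beta)|e^{-t^2}dt$ is continuous on $B$, and by (A1) it vanishes only at $\beta_0$. Hence $\beta_n\to\beta_0$ in probability. Convergence of the interventional distribution follows from (4) and Lévy's continuity theorem.

Under (A2), take $\lambda=R^2$. The last term in (4) is then $O(e^{-c\log^2n})$, so $\sup_{|t|\le T}|\Psi(t,\beta_n)|=O_P(R^Nn^{-1/2})$. Moreover,
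$$\Pi\Psi(t,\beta)=-\Gamma(t)(\beta-\beta_0)+O(t^2|\beta-\beta_0|^2).$$
By (A3), there is a $T$ with $\sup_{|t|\le T}|\Gamma(t)h|_w\ge c|h|$ for all $h$. Together with consistency, this gives the rate. ∎

## Appendix B. The cost of repairing the marginals

Assume (A2) from now on. Consider tuples $\Delta=(\Delta_z)_z$ of finite signed measures on $\mathbb R^N$, each with mass zero and $\int|v|^\gamma d|\Delta_z|<\infty$. Put $\|\Delta\|^2=\sum_z\pi_z\|\Delta_z\|^2$. Let $A\Delta$ be the $\mathcal V$-valued measure obtained by applying $\Pi$ to the vector of $u$-marginals.

Let $\mathcal C_\lambda$ be the convex cone of tuples with $\Delta_z\ge0$ outside $\lambda\Omega_z$ for every $z$. Define
$$F_\lambda(\mu)=\inf\{\|\Delta\|:\Delta\in\mathcal C_\lambda,\ A\Delta=-\mu\},\qquad F=F_1 .$$
This is the cost of cancelling $\mu$ when mass can be added anywhere but removed only from $\lambda\Omega_z$.

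For functions on $\mathbb R$, put
$$[f]_T^2=\int_{|t|>T}|f(t)|_w^2\langle t\rangle^{-2s}dt,\qquad [f]=[f]_0,\qquad f^{(\lambda)}(t)=\lambda^{\kappa/2}f(t/\lambda).$$
We use the same notation for scalar functions, and we identify measures with their transforms in the argument of $F$. Dilating a measure by $\lambda$ multiplies its norm $\|\cdot\|$ by $\lambda^{\gamma/2}$. Consequently,
$$F\big(\widehat\mu^{(\lambda)}\big)=\lambda^{d/2}F_\lambda(\mu),\qquad [f^{(\lambda)}]^2=\int|f(t)|_w^2(\lambda^{-2}+t^2)^{-s}dt .\tag{5}$$

Fix $r_0>0$ such that $\{|x|\le r_0,\ |u|\le r_0\}$ lies in every $\Omega_z$. Let $\mathcal S$ be the space of finite $\mathcal V$-valued measures on $[-r_0,r_0]$ with mass zero. Let $\overline{\mathcal S}$ be the closure of their transforms in the norm $[\cdot]$.

Put $e_k(t)=(it)^k/k!$. Then $be_k\in\overline{\mathcal S}$ whenever $b\in\mathcal V$ and $1\le k<\kappa/2$. To see this, take $k$th derivatives of an approximate identity and use dominated convergence.

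**Lemma 1.**

*(a) On $\mathcal S$ we have $c[\widehat\mu]\le F(\mu)\le C[\widehat\mu]$, and $F$ extends to a Lipschitz sublinear function on $\overline{\mathcal S}$.*

*(b) The function $F^2$ is strictly convex on $\overline{\mathcal S}$.*

*(c) Let $\mu_j\in\mathcal S$ have supports shrinking to $\{0\}$, with $[\widehat\mu_j]$ bounded, and let $T_j\to\infty$. With $c_*=(2\pi)^{d/2}q(0,1)^{-s}$,*
$$F(\mu_j)\ge c_*[\widehat\mu_j]_{T_j}-o(1).$$
*Equality holds up to $o(1)$ if $[\widehat\mu_j1_{|t|\le T_j}]\to0$.*

**Proof.** *Step I: upper bounds.* Let $\varphi_z\in C_c^\infty(\mathbb R^d)$ have integral one and satisfy $\operatorname{supp}\varphi_z\times\operatorname{supp}\mu\subset\Omega_z$. The tuple $\Delta_z=-\varphi_z\otimes\mu_z$ is admissible, so
$$F(\mu)^2\le\sum_z\pi_z\int|\widehat\mu_z(t)|^2\rho_z(t)\,dt,\qquad \rho_z(t)=\int|\widehat\varphi_z(\xi)|^2q(\xi,t)^{-2s}d\xi.\tag{6}$$
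We have $\rho_z(t)\le C\min(|t|^{-1-\gamma},|t|^{-2s})$. By dominated convergence, $|t|^{2s}\rho_z(t)\to c_*^2\|\varphi_z\|_2^2$ as $|t|\to\infty$.

Let $\theta\in C_c^\infty(\mathbb R)$ equal one on $[-r_0,r_0]$. Then $\widehat\mu(t)=\int\theta(u)(e^{itu}-1)\,d\mu(u)$. For $|t|\le1$, the integrand has Sobolev $H^s$ norm at most $C|t|$, so $|\widehat\mu(t)|_w\le C|t|[\widehat\mu]$. Since $\gamma<2$, taking $\varphi_z$ supported in $\{|x|\le r_0\}$ proves the upper bound in (a). As $\mathcal C_1$ is a convex cone, $F$ is sublinear, and hence Lipschitz.

For (c), fix $\epsilon>0$ and choose $\varphi_z\in C_c^\infty(\Sigma_z)$ with $\|\varphi_z\|_2^2\le(1+\epsilon)/|\Sigma_z|$. This choice is admissible for large $j$. For any $\eta\in(0,1)$, the frequencies $|t|\le T_j$ contribute at most $C\eta^{2-\gamma}+C_\eta[\widehat\mu_j1_{|t|\le T_j}]^2$ to (6). The others contribute at most $(1+\epsilon)c_*^2[\widehat\mu_j]_{T_j}^2+o(1)$. Letting $j\to\infty$, then $\eta\to0$, then $\epsilon\to0$ gives the upper bound in (c).

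*Step II: lower bounds.* Let $\theta\in C_c^\infty(\mathbb R)$ equal one on $\operatorname{supp}\mu$. Let $\chi_z\in C_c^\infty(\mathbb R^d)$ equal one near the compact set
$$\{x:(x,u)\in\Omega_z\text{ for some }u\in\operatorname{supp}\theta\}.$$
Both functions are taken with values in $[0,1]$. Suppose $\Delta\in\mathcal C_1$ and $A\Delta=-\mu$.

The support of $(1-\chi_z)\otimes\theta$ is disjoint from $\Omega_z$. Choose $\zeta'\in C_c^\infty$ with values in $[0,1]$, equal to zero on that support and to one on $\Omega_z$. Since $\Delta_z\ge0$ off $\Omega_z$,
$$\int(1-\chi_z)\otimes\theta\;d|\Delta_z|\le\int(1-\zeta')\,d\Delta_z=-\int\zeta'\,d\Delta_z\le C\|\Delta_z\|.\tag{7}$$

For $T\ge0$, define
$$\psi_z(u)=\int_{|t|>T}e^{-itu}\widehat\mu_z(t)\langle t\rangle^{-2s}dt,\qquad I_z=[\widehat\mu_z]_T,\qquad I=[\widehat\mu]_T .$$
Then $\sum_zw_z\psi_z=0$, $\int\psi_z\,d\mu_z=I_z^2$ and $\|\psi_z\|_\infty\le CI_z\langle T\rangle^{-1/2}$. The sum of $\mu_z$ and the marginal of $\Delta_z$ does not depend on $z$. Using (3) and (7), we obtain
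$$I^2=-\sum_zw_z\int\theta(u)\psi_z(u)\,d\Delta_z\le\sum_zw_z\|\chi_z\otimes\theta\psi_z\|_*\|\Delta_z\|+CI\langle T\rangle^{-1/2}\|\Delta\|.$$

The mean value theorem gives $|\langle t\rangle^s-\langle t'\rangle^s|\le C\langle t-t'\rangle^s\langle t'\rangle^{s-1}$. With Young's inequality, this bounds the commutator of multiplication by $\theta$ and the Fourier multiplier $\langle t\rangle^s$. Since $|\theta|\le1$, it follows that
$$\|\langle t\rangle^s\widehat{\theta\psi_z}\|_2\le\|\langle t\rangle^s\widehat\psi_z\|_2+C\|\langle t\rangle^{s-1}\widehat\psi_z\|_2\le(2\pi+C\langle T\rangle^{-1})I_z .$$
Also, $\|\theta\psi_z\|_2\le CI_z\langle T\rangle^{-1}$ and $q(\xi,t)^s\le(1+\epsilon)q(0,1)^s|t|^s+C_\epsilon|\xi|^s$. Therefore
$$\|\chi_z\otimes\theta\psi_z\|_*\le\big\{(1+\epsilon)c_*^{-1}\|\chi_z\|_2+C\langle T\rangle^{-1}\big\}I_z .$$
Apply Cauchy–Schwarz with $w_z|\Sigma_z|=\pi_z$, divide by $I$, and take the infimum over $\Delta$. This gives
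$$[\widehat\mu]_T\le\Big\{\frac{1+\epsilon}{c_*}\max_z\frac{\|\chi_z\|_2}{|\Sigma_z|^{1/2}}+\frac{C}{\langle T\rangle^{1/2}}\Big\}F(\mu),$$
where $C$ depends on $\epsilon,\theta,\chi_z$ but not on $\mu$ or $T$.

Taking $T=0$ completes (a). For (c), take $\theta$ equal to one near zero and with small support. As that support shrinks, the compact sets above decrease to $\{x:\Lambda_z(x,0)\le1\}$, which has measure $|\Sigma_z|$ by homogeneity. We can thus arrange $\|\chi_z\|_2^2\le(1+\epsilon)|\Sigma_z|$. Let $j\to\infty$ and then $\epsilon\to0$.

*Step III: strict convexity.* The function $F^2$ is convex. Suppose that $F((f+f')/2)^2=\{F(f)^2+F(f')^2\}/2$. Choose $\mu_j,\mu_j'\in\mathcal S$ whose transforms tend to $f,f'$, and admissible tuples $\Delta_j,\Delta_j'$ whose norms tend to $F(f),F(f')$. Their midpoint is admissible for $(\mu_j+\mu_j')/2$, so the parallelogram identity gives $\|\Delta_j-\Delta_j'\|\to0$.

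For large $\lambda$, the argument of (7) gives $\int(1-\zeta_\lambda)\,d|\Delta_{j,z}|\le C\lambda^{-\gamma/2}$, and likewise for $\Delta_j'$. Hence, for every $\psi\in C_c^\infty(\mathbb R)$,
$$\Big|\int\psi\,d(\mu_j-\mu_j')\Big|_w\le C_{\lambda,\psi}\|\Delta_j-\Delta_j'\|+C_\psi\lambda^{-\gamma/2}.$$
Let $j\to\infty$ and then $\lambda\to\infty$. The inverse Fourier transform of $f-f'$ vanishes as a distribution, so $f=f'$. ∎

## Appendix C. Reduction of the empirical criterion

Put
$$\mathcal L_n(h)=\{nR^dD_n(\beta_0+h/\sqrt n)\}^{1/2}.$$

**Lemma 2.** *There are deterministic sequences $\epsilon_n\to0$ and $\lambda_n^\pm$ with $\lambda_n^\pm/R\to1$ such that the following holds with probability tending to one. For every $|h|\le R^{N+1}$, there are $\mu^\pm\in\mathcal S$, supported in $[-\epsilon_n,\epsilon_n]$, with*
$$\big[\widehat{\mu^\pm}-(\Xi_n-\Gamma h)^{(\lambda_n^\pm)}\big]\le\epsilon_n$$
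*and*
$$(1-\epsilon_n)F(\mu^+)-\epsilon_n\le\mathcal L_n(h)\le(1+\epsilon_n)F(\mu^-)+\epsilon_n .$$

**Proof.** Expectations are conditional on the $Z_i$, and we may assume that $n_z\ge\pi_zn/2$ for all $z$. Call a quantity *negligible* if its supremum over $|h|\le R^{N+1}$ is $O_P(R^{-M})$ for every $M$. Put $T=\exp(\sqrt{\log n})$. Every negative power of $T$ is negligible, and every positive power is $n^{o(1)}$. Define
$$G_{h,z}=\sqrt n\,(\mathbb P_{z,\beta_0+h/\sqrt n}-P_z).$$
We omit $z$ when arguing within one group.

*Step I: linearisation.* Let $f(v)=x\,p(v)$ and $L_h(\omega)=\widehat G_0(\omega)-it\,h^\top\widehat f(\omega)$. Then
$$\Pi\big(L_{h,z}(0,t)\big)_z=\Xi_n(t)-\Gamma(t)h.$$
The shear $S_h(\xi,t)=(\xi-th/\sqrt n,t)$ preserves Lebesgue measure and, for large $n$, changes $|\omega|$ by a factor of at most two. We have
$$\widehat G_h-L_h=(\widehat G_0\circ S_h-\widehat G_0)-it\int_0^1h^\top(\widehat f\circ S_{\sigma h}-\widehat f\,)\,d\sigma .$$
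Moreover, $\mathbb E|\widehat G_0|^2\le C\min(1,|\omega|^2)$ and $\mathbb E|\nabla\widehat G_0|^2\le C$, while $\widehat f$ is Lipschitz and square integrable.

Consider $\int|\widehat G_h-L_h|^2|\omega|^{-2s}d\omega$. After a change of variables, its part over $|\omega|>T$ is at most
$$C\int_{|\omega|>T/2}|\widehat G_0|^2|\omega|^{-2s}d\omega+C|h|^2T^{2-2s}=O_P(T^{-\gamma})+C|h|^2T^{2-2s}.$$
By the fundamental theorem of calculus along $\sigma\mapsto S_{\sigma h}\omega$, its part over $|\omega|\le T$ is at most
$$\frac{C|h|^2}{n}\int_{|\omega|\le2T}|\nabla\widehat G_0|^2|\omega|^{2-2s}d\omega+\frac{C|h|^4T^{4-\gamma}}n .$$
The last integral is $O_P(T^{2-\gamma})$. Neither random integral depends on $h$, so both parts are negligible.

*Step II: truncation and smoothing.* Define
$$\mathcal N(L)^2=\int|L(\omega)|^2\langle\omega\rangle^{\gamma/2}|\omega|^{-2s}d\omega+\int|L(0,t)|^2\langle t\rangle^{\gamma/2-2s}dt .$$
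This is finite for $L=\min(1,|\omega|)$. Since $2s\ge2+\gamma$, Plancherel's theorem gives, for any function $f_1$,
$$\mathcal N(t\widehat f_1)\le C\Big(\|f_1\|_1+\|f_1\|_2+\Big\|\int f_1(x,\cdot)\,dx\Big\|_2\Big).$$
Thus $\mathcal N(L_h)=O_P(R^{N+1})$, uniformly in $h$.

Let $G'$ be the image of $G_0$ under $v\mapsto v1_{|v|\le\sqrt R}$. Put $f'=f1_{|v|\le\sqrt R}$ and $L_h'=\widehat{G'}-it\,h^\top\widehat{f'}$. Then
$$\mathbb E|\widehat G_0-\widehat{G'}|^2\le C\min(1,|\omega|^2)\int_{|v|>\sqrt R}\langle v\rangle^2\,dP .$$
As $p(v)\le Ce^{-c|v|^\alpha}$, it follows that $\mathcal N(L_h-L_h')$ is negligible.

Let $\phi=T^N\phi_1(T\,\cdot)$, where $\phi_1$ is a smooth probability density supported in the unit ball. Put
$$H_h=G'*\phi+(h^\top f')*\partial_u\phi .$$
This measure has mass zero, is supported in $\{|v|\le\sqrt R+1\}$, and has transform $\widehat\phi L_h'$. For $j=1,2$ we have $|1-\widehat\phi(\omega)^j|\le C(|\omega|/T)^{\gamma/4}$. Combining this with Step I, the three quantities
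$$\|H_h-G_h\|,\qquad \|H_h*\phi-G_h\|,\qquad \big[\widehat{AH_h}-(\Xi_n-\Gamma h)\big]\tag{8}$$
are negligible. Also, $\|H_h\|=O_P(R^{N+1})$ uniformly in $h$.

*Step III: the lower bound.* Fix $\epsilon\in(0,1/2)$ and put $\lambda^\pm=(1\pm\epsilon)R$. By (A2) and $R^\alpha=\frac12\log n$, there is a $c>0$ such that, for large $n$,
$$\sqrt n\,p_z\ge n^c\ \text{ on }(1-\epsilon/2)R\Omega_z,\qquad \sqrt n\int_{(\lambda^+\Omega_z)^c}\langle v\rangle\,dP_z\le n^{-c}.\tag{9}$$
Write $d_n(h)=\inf_{Q\in\mathcal Q}\|\sqrt n(Q-P)-G_h\|$. Let $\nu$ be the sum over $z$ of the restrictions of $\sqrt nP_z$ to $(\lambda^+\Omega_z)^c$. For $Q\in\mathcal Q$, set
$$\Delta_z=\sqrt n(Q_z-P_z)-H_{h,z}+\nu-\nu(\mathbb R^N)\delta_0 .$$
Then $\Delta\in\mathcal C_{\lambda^+}$ for large $n$. The last two terms do not depend on $z$, so $A\Delta=-AH_h$. By (3) and (9), their sum has norm $O(n^{-c})$. With (8), this shows that $d_n(h)\ge F_{\lambda^+}(AH_h)$ up to a negligible error.

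*Step IV: the upper bound.* For large $n$ we have $-H_h\in\mathcal C_{\lambda^-}$, so $F_{\lambda^-}(AH_h)\le\|H_h\|$. Choose $\Delta\in\mathcal C_{\lambda^-}$ with $A\Delta=-AH_h$ and $\|\Delta\|\le F_{\lambda^-}(AH_h)+1/n$. Put
$$Q_z=P_z+n^{-1/2}(H_{h,z}+\Delta_z)*\phi .$$
These measures have mass one, finite moments of order $\gamma$ and a common $u$-marginal.

The convolution is nonnegative outside the $1/T$-neighbourhood of $\lambda^-\Omega_z$, and that neighbourhood lies in $(1-\epsilon/2)R\Omega_z$ for large $n$. By (3), the convolution is bounded in absolute value by
$$\|\phi\|_*\|H_{h,z}+\Delta_z\|=T^{N+\gamma/2}O_P(R^{N+1})=o_P(n^c),$$
uniformly in $h$. Hence (9) gives $Q\in\mathcal Q$ for all $h$, with probability tending to one. Convolution with $\phi$ does not increase $\|\cdot\|$, so
$$d_n(h)\le\|\Delta\|+\|H_h*\phi-G_h\|.$$
Thus $d_n(h)\le F_{\lambda^-}(AH_h)$ up to a negligible error.

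*Step V: rescaling.* By (3) and $n_z/n\to\pi_z$, we have $\mathcal L_n(h)=(1+o_P(1))R^{d/2}d_n(h)$ uniformly in $h$. Define $\mu^\pm$ by $\widehat{\mu^\pm}=(\widehat{AH_h})^{(\lambda^\pm)}$. Their supports have radius $O(R^{-1/2})$. By (5),
$$R^{d/2}F_{\lambda^\pm}(AH_h)=(1\pm\epsilon)^{-d/2}F(\mu^\pm).$$
Rescaling multiplies the last error in (8) by at most $(\lambda^\pm)^s$, so it remains negligible. Letting $\epsilon$ tend to zero sufficiently slowly proves the lemma. ∎

## Appendix D. Proofs of Theorems 2 and 3 and Corollary 1

### D.1 Common preparations

Let $\mathbb H$ be the real Hilbert space of $\mathbb C^K$-valued functions with $\|f\|_{\mathbb H}^2=\int|f|_w^2|t|^{-2s}dt<\infty$. By (5), $[f^{(\lambda)}]\le\|f\|_{\mathbb H}$. Put $e_k^\circ=e_k1_{|t|\le1}$ and
$$\Xi_n^\flat=\Xi_n-\sum_{k=1}^\ell M_{n,k}e_k^\circ,\qquad \Gamma^\flat=\Gamma-\sum_{k=1}^\ell J_ke_k^\circ,\qquad b_{n,k}(h)=M_{n,k}-J_kh .$$
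Then
$$\Xi_n-\Gamma h=\sum_{k=1}^\ell b_{n,k}(h)e_k^\circ+(\Xi_n^\flat-\Gamma^\flat h).$$

Both $\Xi_n^\flat$ and $\Gamma^\flat h$ belong to $\mathbb H$. Near zero they are $O(|t|^{\ell+1})$, and $2\ell+2>\kappa$. At infinity, $\Xi_n$ is bounded and $\Gamma(t)/t$ is square integrable by Plancherel's theorem. No nonzero combination of $e_1^\circ,\dots,e_\ell^\circ$ belongs to $\mathbb H$. This proves the finiteness claim in Theorem 3.

The function $e^{itU}-1-\sum_{k\le\ell}U^ke_k^\circ(t)$ has norm at most $C(1+|U|^{\ell+1})$ in $L^2(|t|^{-2s}dt)$. Its mean is the same in every group, and is therefore removed by $\Pi$. By the central limit theorem in Hilbert space,
$$V_n=(M_{n,1},\dots,M_{n,\ell},\Xi_n^\flat)$$
converges in law to a centred Gaussian element of $\mathcal V^\ell\times\mathbb H$.

Put $h_n=\sqrt n(\beta_n-\beta_0)$. Each theorem asserts that $h_n-h^*(V_n)=o_P(1)$ for a continuous map $h^*$ specified below. It suffices to prove $h_n\to h^*(V)$ along every deterministic subsequence of samples on which

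* the conclusion of Lemma 2 holds,
* $|h_n|\le R^{N+1}$, and
* $V_n$ converges to some $V=(M_1,\dots,M_\ell,\Xi^\flat)$.

Indeed, if convergence in probability failed, then Theorem 1, Lemma 2 and tightness would let us select such a subsequence with $|h_n-h^*(V_n)|$ bounded away from zero. Fix such a subsequence. We use the standard epi-convergence argument for minimisers.

Define
$$a_k=\begin{cases}R^{\kappa/2-k},&2k<\kappa,\\ (2\log R)^{1/2}/k!,&2k=\kappa.\end{cases}$$
Each $a_k$ tends to infinity, and $a_{k+1}/a_k\to0$. For either choice $\lambda=\lambda_n^\pm$, put
$$E_{n,k}=(e_k^\circ)^{(\lambda)}/a_k=\lambda^{\kappa/2-k}e_k1_{|t|\le\lambda}/a_k .$$
If $2k<\kappa$, then $[E_{n,k}-e_k]\to0$. If $2k=\kappa$, direct integration gives $[E_{n,k}]\to1$ and $[E_{n,k}1_{|t|\le\log R}]\to0$, so this function is asymptotically orthogonal to the others.

The Gram matrix of the $E_{n,k}$ therefore has a positive definite limit. Lemmas 1(a) and 2 now give, for large $n$ and $|h|\le R^{N+1}$,
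$$c\sum_{k\le\ell}a_k|b_{n,k}(h)|_w-C(1+|h|)\le\mathcal L_n(h)\le C\sum_{k\le\ell}a_k|b_{n,k}(h)|_w+C(1+|h|).\tag{10}$$
Finally, the definition of $\beta_n$ gives
$$\mathcal L_n(h_n)\le\mathcal L_n(h_n')+o(1)\quad\text{for every bounded sequence }h_n'.\tag{11}$$

### D.2 Proof of Theorem 2

Define
$$\Phi(b)=\begin{cases}\displaystyle\min_{y_1,\dots,y_{m-1}\in\mathcal V}F\Big(\sum_{k<m}y_ke_k+be_m\Big)^2,&2m<\kappa,\\[2mm] c_*^2|b|_w^2,&2m=\kappa.\end{cases}\tag{12}$$
By Lemma 1(a,b), the minimum is attained, $\Phi$ is strictly convex, and $\Phi(b)\asymp|b|_w^2$.

Let $h^*(V)$ minimise $\Phi(M_m-J_mh)$ subject to $J_kh=M_k$ for $k<m$. The constraint set is nonempty, and $J_m$ is injective on $\ker J_{\le m-1}$. The minimiser is therefore unique and continuous in $V$.

*Step I: the lower moments are matched.* Apply (11) with bounded solutions of $b_{n,k}(h_n')=0$, $k<m$. By (10), $\mathcal L_n(h_n)\le Ca_m$, and hence
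$$\sum_{k\le m}\frac{a_k}{a_m}|b_{n,k}(h_n)|_w\le C+\frac{C(1+|h_n|)}{a_m}.$$
Since $J_{\le m}$ is injective, the left side is at least $c|h_n|-C$. As $a_m\to\infty$, the sequence $h_n$ is bounded, and so is the left side. Every limit point $h_\infty$ thus satisfies $J_kh_\infty=M_k$ for $k<m$.

*Step II: the limit of the criterion.* Let $h_n'$ be any bounded sequence with $a_kb_{n,k}(h_n')/a_m\to y_k$ for $k\le m$. The measures of Lemma 2 then satisfy
$$\Big[\widehat{\mu^\pm}/a_m-\sum_{k\le m}y_kE_{n,k}\Big]\to0 .$$
If $2m<\kappa$, continuity of $F$ gives $\mathcal L_n(h_n')/a_m\to F(\sum_{k\le m}y_ke_k)$. If $2m=\kappa$, apply Lemma 1(c) with cutoff $\log R$. It gives $\liminf\mathcal L_n(h_n')/a_m\ge c_*|y_m|_w$, with convergence to this value when $y_1=\dots=y_{m-1}=0$. In both cases,
$$\liminf\mathcal L_n(h_n')^2/a_m^2\ge\Phi(y_m).\tag{13}$$
Moreover, for each $y_m$ there are $y_1,\dots,y_{m-1}$ for which the limit exists and equals $\Phi(y_m)$.

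*Step III: comparison.* Take such a choice for $y_m=M_m-J_mh^*(V)$. Since $J_{\le m-1}$ is onto and $a_m/a_k\to0$ for $k<m$, there are $h_n'\to h^*(V)$ with $b_{n,k}(h_n')=a_my_k/a_k$ for $k<m$. Along this sequence, $\mathcal L_n(h_n')^2/a_m^2\to\Phi(y_m)$.

By Step I, (13) applies to $h_n$ along a further subsequence converging to any given limit point $h_\infty$. Now (11) gives
$$\Phi(M_m-J_mh_\infty)\le\Phi(M_m-J_mh^*(V)).$$
Uniqueness yields $h_\infty=h^*(V)$, which proves the expansion. Convergence in law follows by continuous mapping. The map $h^*$ is linear if $m(K-1)=d$ or $2m=\kappa$, which gives normality in these cases. ∎

### D.3 Proof of Theorem 3

Let $h^*(V)$ minimise $\|\Xi^\flat-\Gamma^\flat h\|_{\mathbb H}$ subject to $J_kh=M_k$ for $k\le\ell$. The constraints can be met. On $\ker J_{\le\ell}$ we have $\Gamma^\flat=\Gamma$, which is injective by (A3). Hence $h^*$ is well defined, linear and bounded, and $h^*(V_n)$ is the minimiser in the theorem.

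*Step I: the upper bound.* Put $h_n'=h^*(V_n)$ and $f_n=\Xi_n-\Gamma h_n'$. Then $f_n\to f=\Xi^\flat-\Gamma^\flat h^*(V)$ in $\mathbb H$. For $\lambda=\lambda_n^-$,
$$[f_n^{(\lambda)}1_{|t|\le\log R}]^2\le\int_{|t|\le(\log R)/\lambda}|f_n|_w^2|t|^{-2s}dt\to0 .$$
Lemmas 1(c) and 2, followed by (11), give $\limsup\mathcal L_n(h_n)\le c_*\|f\|_{\mathbb H}$.

*Step II: the lower bound.* By (5), rescaling by $\lambda\ge1$ does not decrease $[\cdot]$. Lemmas 1(a) and 2, together with (A3), therefore give
$$\mathcal L_n(h_n)\ge c[\Xi_n-\Gamma h_n]-o(1)\ge c|h_n|-C.$$
So $h_n$ is bounded, and (10) gives $b_{n,k}(h_n)\to0$ for $k\le\ell$. Every limit point $h_\infty$ thus satisfies the constraints.

Along a subsequence converging to $h_\infty$, apply Lemma 2, Lemma 1(c) with cutoff $\log R$, and the change of variables in (5). For every $\eta>0$,
$$\liminf\mathcal L_n(h_n)^2\ge c_*^2\int_{|t|>\eta}|\Xi^\flat-\Gamma^\flat h_\infty|_w^2\,|t|^{-2s}dt .$$
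Let $\eta\to0$ and compare with Step I. This gives $\|\Xi^\flat-\Gamma^\flat h_\infty\|_{\mathbb H}\le\|f\|_{\mathbb H}$, so $h_\infty=h^*(V)$. Normality follows from linearity of $h^*$. ∎

### D.4 Proof of Corollary 1

The rank condition implies (A1), so Theorem 2 applies with $m=1$. Its map $h^*(M)=\operatorname{argmin}_h\Phi(M-J_1h)$ satisfies
$$h^*(M+J_1h)=h^*(M)+h .$$
Put $W_n=\sqrt n(\bar U_z-\mathbb EU)_z$, so that $M_{n,1}=\Pi W_n$. Its limit $W$ has independent $N(0,\operatorname{Var}(U)/\pi_z)$ coordinates.

Regress a vector $W$ on an intercept and $\mathbb E[X\mid Z=z]$ with weights $\pi_z$. Denote the slope by $\mathsf G(W)$ and the residual vector by $r(W)$. Since 2SLS is the regression of the group means of $Y$ on those of $X$ with weights $n_z$,
$$\sqrt n(\beta_n^{\rm 2SLS}-\beta_0)=\mathsf G(W_n)+o_P(1).$$
Also, $\Pi W=J_1\mathsf G(W)+\Pi r(W)$, so
$$h^*(\Pi W)=\mathsf G(W)+h^*(\Pi r(W)).$$
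The weights $\pi_z$ are proportional to the inverse variances of $W$. The Gaussian vectors $\mathsf G(W)$ and $r(W)$ are therefore uncorrelated, and hence independent. The first claim follows with $\mathsf N=h^*(\Pi r(W))$.

If $K=d+1$, then $r=0$ and so $\mathsf N=0$. If $d=\gamma=1$ and the $|\Sigma_z|$ are equal, then $\Phi\propto|\cdot|_w^2$ with $w\propto\pi$. In that case $h^*(\Pi W)=\mathsf G(W)$, and again $\mathsf N=0$. ∎
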